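# Design-Based Inference with Nearly Non-adaptive Multi-arm Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms limit regret, but their data cannot in general be analyzed like those of an ordinary randomized experiment. We show that the two goals are compatible without any model for the rewards. For $K$ arms, horizon $T$ and $\rho\in(0,1]$, we construct a design with two guarantees on every table of potential rewards in $[0,1]$ that is fixed in advance. First, its expected regret is $O(K\sqrt T\log^{5/2}(T)/\rho)$. Second, its logged probabilities and assignments are within total variation $\rho$ of an experiment in which all probabilities are drawn first and the units are then assigned independently. Hence every test or interval that is valid under independent assignment with fixed, unequal probabilities applies unchanged to the full data, with its error probability raised by at most $\rho$. Under $iid$ rewards, the design keeps nearly the uniform share $1/K$ on every optimal arm, with high probability. Among designs that keep at least half of that share and satisfy the second guarantee, we prove for $\rho\le1/200$ that our regret is optimal in $K$, $T$ and $\rho$ up to logarithmic factors.

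## 1 Introduction

Multi-arm bandit (MAB) algorithms are used in clinical trials and online services because they move units away from poor treatments while the study is running. The same studies must usually also report how the treatments compare. Ham, Bojinov, Lindon and Tingley (2023) proposed a design-based approach to this task. It holds the potential rewards fixed and relies only on the randomness of the assignments, so the rewards may be dependent and non-stationary.

Fixing the rewards does not, however, remove the effect of adaptivity. The estimation error in early rounds determines the later assignment probabilities. As a result, the fixed-horizon interval of Ham et al. can undercover (Example 1). Many other tools, such as regression adjustment fitted to the whole sample, also lose their usual justification. Existing work responds one procedure at a time, by widening intervals, restricting estimators to martingales, or assuming that the design is stable.

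In this paper, we ask whether the problem can be removed for all procedures at once. Can a bandit learn the best arm on an arbitrary reward sequence, while its data look as though it had never adapted? The distinction that makes this possible is between the table of potential rewards and the random error made in estimating it. Design-based inference allows the assignment probabilities to depend on the table in any way. Only their dependence on the error is harmful.

Our main contribution is a design that responds to the table and hides the error. For rewards in $[0,1]$ that do not react to past assignments, it is within total variation $\rho$ of a non-adaptive experiment and has expected regret $\tilde O(K\sqrt T/\rho)$. We also prove a matching lower bound, up to logarithms and for $\rho\le1/200$, over designs that keep enough probability on the optimal arms. The minimax regret with no inferential requirement is of order $\sqrt{KT}$ (Auer et al., 2002; Audibert and Bubeck, 2009). Within this class of designs, the price of ignoring adaptivity in the analysis is therefore a factor $\sqrt K/\rho$, up to logarithms, until regret becomes linear.

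Section 2 defines the setting. Section 3 gives the design and the main theorem, and Section 4 derives confidence intervals, confidence sequences and covariate-adjusted tests. Section 5 gives the lower bound, and Section 6 discusses related work. The main proofs are in the appendices.

## 2 Setup: Estimands and Designs

### 2.1 The Design-Based Framework

There are $K\ge2$ arms $w\in\{0,\dots,K-1\}$ and $T\ge2$ rounds. Unit $t$ has a potential reward $y_t(w)$ for each arm. We call $y=(y_t(w))_{t,w}$ the *table*.

**Assumption 1 (Bounded rewards, no interference).** The table has entries in $[0,1]$ and does not depend on the assignments or on the agent's randomness.

In round $t$, a *design* uses the past observations and its own random numbers to choose and log a probability vector $p_t$. It then draws $W_t\sim p_t$ and observes $Y_t=y_t(W_t)$. We write $P_y$ for the law of the *log* $(p_{1:T},W_{1:T})$. The expected regret is

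$$\mathrm{Reg}_T(y):=\max_w\sum_{t=1}^Ty_t(w)-E\sum_{t=1}^TY_t .$$

### 2.2 Estimands and Estimation

Following Ham et al., the basic estimands are the mean reward $Q_T(w)=T^{-1}\sum_ty_t(w)$ and the difference $\tau_T(w,w')=Q_T(w)-Q_T(w')$. Both have the form $\sum_vc_vQ_T(v)$, with $c=e_w$ or $c=e_w-e_{w'}$. Put $H_t=c_{W_t}Y_t/p_t(W_t)$. The inverse propensity interval is

$$\frac1T\sum_{t=1}^TH_t\ \pm\ \frac{z_{1-\alpha/2}}T\Big(\sum_{t=1}^TH_t^2\Big)^{1/2}.\tag{1}$$

For $\tau_T(w,w')$ this is the interval in Theorem 3.1 of Ham et al. For $Q_T(w)$ it is their interval without the factor $1-p_t(w)$ in the variance estimate. That theorem assumes only bounded rewards and positive probabilities. The following example, of a type familiar from Zhang et al. (2020) and Hadad et al. (2021), shows that more is needed.

**Example 1 (Undercoverage).** Let $K=2$ and let every potential reward equal one. Use $p_t(1)=1/2$ in the first half of the study, and let $Z_1$ be the standardized difference between the two arm counts. In the second half, use $p_t(1)=1/2$ if $|Z_1|>1$ and $p_t(1)=\epsilon$ otherwise. As $T\to\infty$ and then $\epsilon\to0$, the probability that (1) misses $\tau_T(1,0)=0$ tends to

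$$\Pr\big(|Z_1|>1,\ |Z_1+Z_2|>\sqrt2\,z_{1-\alpha/2}\big)+\alpha\Pr(|Z_1|\le1),$$

where $Z_1,Z_2$ are independent standard normals. This exceeds $\alpha$, because the conditional probability that $|Z_1+Z_2|$ is large increases with $|Z_1|$.

### 2.3 Nearly Non-adaptive Designs

**Definition 2.1.** A law on logs is *non-adaptive* if, conditionally on the whole array $p_{1:T}$, the assignments are independent with $W_t\sim p_t$. A design is *$\rho$-non-adaptive* if for every table $y$ there is a non-adaptive law $P_y^\circ$ with $\mathrm{TV}(P_y,P_y^\circ)\le\rho$.

The law $P_y^\circ$ describes an experiment planned by an oracle, who sees the table and draws all the probabilities before the first unit arrives. The analyst never needs to know this law. The definition does not require the probabilities to converge or to concentrate.

## 3 A Nearly Non-adaptive Design for Multi-arm Bandits

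### 3.1 Construction

We hide the estimation error under larger artificial noise. The difficulty is that rare exploration makes the error large. For fixed $K$, exploration at rate $\gamma$ estimates cumulative rewards with error of order $\sqrt{T/\gamma}$. Noise of that size costs as much in regret, and balancing it against the exploration cost $\gamma T$ gives only $T^{2/3}$.

We therefore use a cascade of levels, each with $K$ *virtual arms*. A virtual arm is a time-varying distribution over the real arms. Level 0 consists of the real arms and is played rarely. Virtual arm $i$ of level $j+1$ copies virtual arm $i$ of level $j$ unless the latter has fallen far behind, in which case it copies the leaders of level $j$. Each level is cheaper to explore than the one before, so it can be played twice as often. Information passes only from lower to higher levels.

Fix $\rho\in(0,1]$ and set

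$$h=\lfloor\log_2T\rfloor+1,\qquad\lambda=\frac{\rho}{\sqrt{hT}},\qquad R=\frac K\lambda .$$

Let $m\ge0$ be the smallest integer with $2^{m+1}-1\ge T/R$. Level $j\in\{0,\dots,m\}$ is played with probability $\gamma_j=2^j/(2^{m+1}-1)$.

A *dyadic interval* is a set $\{l2^k+1,\dots,(l+1)2^k\}\subseteq\{1,\dots,T\}$ with integers $k,l\ge0$. Each round lies in at most $h$ dyadic intervals. The binary expansion of $t-1$ gives a partition $\mathcal I_t$ of $\{1,\dots,t-1\}$ into at most $h$ of them. Below, all variables $\xi$ are independent standard normals.

**The cascade design.** In round $t$:

1. *Scores.* For each level $j<m$ and index $v$, set
$$Z_t^j(v)=\sum_{I\in\mathcal I_t}U_I^j(v)+\sqrt{h-|\mathcal I_t|}\;\xi_t^j(v),$$
where the noisy totals $U_I^j(v)$ were stored in step 4 of earlier rounds.

2. *Virtual arms.* Let $\pi^0_{t,i}$ be the point mass at arm $i$. For $j=0,\dots,m-1$, set
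$$\pi^{j+1}_{t,i}=\sum_vq_t^j(i,v)\,\pi^j_{t,v},\qquad q_t^j(i,v)\propto\exp\Big\{Z_t^j(v)+\Big(8h+\frac{t-1}T\Big)\mathbf 1\{v=i\}\Big\},$$
where $q_t^j(i,\cdot)$ is normalized to sum to one.

3. *Assignment.* Log $p_t=\sum_{j=0}^m\sum_i(\gamma_j/K)\,\pi^j_{t,i}$. Draw a level $J_t\sim\gamma$ and an independent uniform index $A_t$. Draw $W_t\sim\pi^{J_t}_{t,A_t}$.

4. *Update.* Set $x_t^j(v)=\lambda Y_t\mathbf 1\{J_t=j,\ A_t=v\}$. For each dyadic interval $I$ ending at $t$, each $j<m$ and each $v$, store
$$U_I^j(v)=\sum_{s\in I}x_s^j(v)+\xi_I^j(v).$$

### 3.2 Guarantees

Parts of the theorem also cover random tables whose rows $y_t(\cdot)$ are independent, with mean vectors $\mu_t$. A fixed table is the special case $\mu_t=y_t$. We measure how far arm $w$ falls behind by $D(w)=\min\{D_1(w),D_2\}$, where

$$D_1(w)=\sum_{t=1}^T\max_v\{\mu_t(v)-\mu_t(w)\},\qquad D_2=\max_{t,v,v'}\sum_{s\le t}\{\mu_s(v)-\mu_s(v')\}.$$

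**Theorem 3.1 (Nearly non-adaptive MAB).** Under Assumption 1, the cascade design has the following properties.

**(a) Regret.** For every fixed table,
$$\mathrm{Reg}_T(y)\le19\,h^{5/2}\,\frac{K\sqrt T}{\rho}.$$

**(b) Non-adaptivity.** The design is $\rho$-non-adaptive. More generally, suppose the rows are independent. Then the law of $(y,p_{1:T},W_{1:T})$ is within total variation $\rho$ of a law under which $y$ has the same distribution, $p_{1:T}$ is independent of $y$, and the assignments are independent with $W_t\sim p_t$ given both. Under both laws, every $p_t(w)$ is at least
$$p_{\min}:=\min\Big\{\frac1K,\ \frac1{3\rho\sqrt T}\Big\}.$$

**(c) Allocation.** If the table is fixed or has independent rows, then with probability at least $1-1/T$, for all $t$ and $w$,
$$p_t(w)\ \ge\ \frac{1-T^{-2}}K\,\min\Big\{1,\ \frac{hR}{D(w)}\Big\}.$$
The minimum is read as one when $D(w)=0$.

The proof is in Appendix A. Part (c) shows that the logged probabilities are large when the comparison is close. If the cumulative rewards stay within $hR$ of each other, the design is essentially a uniform randomized trial on all $T$ units.

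**Example 2 (Stationary rewards).** Suppose the rows are $iid$ and arms $w,w'$ have means within $\Delta$ of the best mean. Then $D(w),D(w')\le T\Delta$. On the event in (c), the conditional mean of each $H_t^2$ is $O(K+\rho\Delta\sqrt T)$. By Markov's inequality, the half-width of (1) is

$$O_P\Big(\sqrt{K/T+\rho\Delta/\sqrt T}\Big).$$

For fixed $K$ and $\Delta=O(T^{-1/2})$, this is the rate $T^{-1/2}$. By comparison, a uniform holdout sample of predetermined size can contain only $\tilde O(\sqrt T)$ units at the same worst-case regret. Its interval has width of order $T^{-1/4}$, up to logarithms, however close the arms are.

## 4 Design-Based Confidence Intervals and Sequences

### 4.1 Confidence Intervals

For a deterministic array $p$, let $\Pr_p$ denote independent assignment with probabilities $p_t$.

**Corollary 4.1 (Transfer principle).** Run the cascade design on a fixed table satisfying Assumption 1. For every event $\mathcal E$ concerning the log, which may depend on the table,

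$$\inf_p{\Pr}_p(\mathcal E)-\rho\ \le\ P_y(\mathcal E)\ \le\ \sup_p{\Pr}_p(\mathcal E)+\rho,$$

where $p$ ranges over arrays with all entries at least $p_{\min}$.

This follows from Theorem 3.1(b), since $P_y^\circ$ is a mixture of the laws $\Pr_p$. In particular, the interval (1) becomes valid, uniformly over tables whose relevant rewards do not vanish on average.

**Theorem 4.2 (Design-based CI).** Run the cascade design on a fixed table satisfying Assumption 1. Let $c=e_w$ or $c=e_w-e_{w'}$, and suppose $T^{-1}\sum_t\sum_vc_v^2y_t(v)^2\ge a>0$. Then (1) covers its estimand with probability at least $1-\alpha-\varepsilon$, where

$$\varepsilon=\rho+C_\alpha\Big(\frac{3\rho+K/\sqrt T}{\sqrt a}\Big)^{2/3}$$

and $C_\alpha$ depends only on $\alpha$. If $c=e_w-e_{w'}$ and $y_t(w)=y_t(w')$ for all $t$, the coverage is also at most $1-\alpha+\varepsilon$.

The proof is in Appendix B. For fixed $K$ and $a$, the choice $\rho=1/\log T$ gives asymptotically valid intervals together with regret $O(\sqrt T\log^{7/2}T)$.

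### 4.2 Confidence Sequences

The horizon need not be known. For $k=1,2,\dots$, run a fresh copy of the cascade design for $2^k$ rounds with parameter $\rho_k=\rho/\{k(k+1)\}$.

**Theorem 4.3 (Unknown horizon).** On every fixed infinite table satisfying Assumption 1, this design has expected regret $O(K\sqrt t\,\log^{9/2}(t+1)/\rho)$ at every time $t$. The law of its entire infinite log is within total variation $\rho$ of a non-adaptive law. Hence any confidence sequence with level $1-\alpha$ under independent assignment, for all fixed positive probabilities, has level at least $1-\alpha-\rho$ under this design.

The proof is also in Appendix B.

### 4.3 Covariates and Other Outcomes

The law of the log depends only on the reward table. Corollary 4.1 therefore also covers events that involve fixed covariates or fixed secondary potential outcomes, bounded or not. Ham et al. require covariate adjustments to be fitted on past data. Under the cascade design, an adjustment may use the whole sample whenever it is valid under independent assignment.

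**Example 3 (Randomization test for two of $K$ arms).** Consider the hypothesis that $y_t(w)=y_t(w')$ for all $t$. Take any test statistic, such as the output of a machine learning method trained on all the data. In the rounds with $W_t\in\{w,w'\}$, redraw the labels independently with odds $p_t(w):p_t(w')$, and keep everything else fixed. The resulting test is exact under $\Pr_p$. Its level under the cascade design is thus at most $\alpha+\rho$, and the analyst never has to rerun the bandit algorithm.

## 5 The Price of Non-adaptivity

A lower bound needs some requirement that the logged probabilities be useful. Otherwise any algorithm could draw its action privately and log a point mass. That log is exactly non-adaptive, but it supports no randomization inference. We use a mild requirement.

**Definition 5.1.** A design *protects optimal arms* if the following holds whenever the entries $y_t(w)$ are independent Bernoulli variables with means $\mu(w)$. With probability at least $0.9$, every arm with the largest mean has $p_t(w)\ge1/(2K)$ in all rounds.

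The cascade design has this property. It is uniform when $m=0$. When $m\ge1$ we have $T>16$ (Appendix A), and Theorem 3.1(c) applies with $D(w)=0$.

**Theorem 5.2 (Lower bound).** There is an absolute constant $c_0>0$ such that, for all $K,T\ge2$ and $0<\rho\le1/200$, every $\rho$-non-adaptive design that protects optimal arms satisfies

$$\max_{y\in\{0,1\}^{T\times K}}\mathrm{Reg}_T(y)\ \ge\ c_0\min\Big\{T,\ \frac{K\sqrt T}{\rho\sqrt{\log(1/\rho)}}\Big\}.$$

The proof is in Appendix C. Together with Theorem 3.1, it shows that the minimax regret in this class is $\min\{T,K\sqrt T/\rho\}$ up to logarithmic factors. The hard instances have $iid$ rewards. Allowing arbitrary dependence and non-stationarity in the table therefore costs at most logarithmic factors.

## 6 Related Work and Discussion

### 6.1 Comparison with Related Works

The closest design-based result is due to Li and Zhao (2026). They prove central limit theorems for weighted estimators under adaptive designs, assuming variance convergence and a Lindeberg condition. Their sufficient conditions include vanishing variance of the inverse probabilities, or limited memory. They do not construct a design that meets these conditions and has low regret on every table.

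Howard et al. (2021), Waudby-Smith et al. (2024) and Liang and Bojinov (2024) obtain confidence sequences by martingale methods. These allow broad classes of designs but are wider than (1) in large samples. Vovk and Wang (2026) show that, under general adaptivity, an iterated logarithm is unavoidable even at a fixed horizon. We instead choose the design, and obtain a guarantee for all procedures at once.

For $iid$ rewards, Hadad et al. (2021) restore normality by reweighting. Khamaru and Zhang (2024) show that the upper confidence bound algorithm is stable in the sense of Lai and Wei (1982). The replicable bandits of Esfandiari et al. (2023) choose the same actions on independent samples with high probability.

The closest idea to ours is that of Neel and Roth (2018); see also Nie et al. (2018). For $iid$ rewards, they show that differentially private bandits have small bias and admit corrections to arbitrary $p$-values, with near-optimal regret. Their argument does not give Theorem 3.1. On a fixed table the harmful randomness lies in the assignments, and the design of Example 1 is perfectly private because it ignores the rewards. Moreover, the bound $O(\sqrt{KT/\epsilon})$ of Asi, Raman and Talwar (2025) for $\epsilon$-private adversarial bandits has order $T^{3/4}$ at the relevant level $\epsilon\approx T^{-1/2}$.

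Several of our ingredients are known. Noisy dyadic totals are due to Dwork et al. (2010) and Chan, Shi and Song (2011). Equalizing the noise over time and replacing it by a single draw in the analysis follows Agarwal and Singh (2017). Weights with almost no regret to one favored expert appear in Even-Dar et al. (2008) and Sani, Neu and Lazaric (2014). Peng and Zhang (2023) recursively replace experts by improved experts, in order to save memory. Our lower bound is in the spirit of fingerprinting arguments (Bun, Ullman and Vadhan, 2014). To our knowledge, the use of an exploration cascade to obtain the guarantee of Definition 2.1 is new, as is the matching lower bound.

### 6.2 Limitations

Our results concern the cascade design and do not validate data already collected by other algorithms. The regret bound is in expectation, and Assumption 1 excludes carryover effects. The constants and logarithmic factors are large, so the bound is informative only for very long experiments. We have not determined the sharp power of the logarithm. Theorem 5.2 concerns the validity of all procedures at once, and a single interval may be attainable with less regret.

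## Appendix A: Proof of Theorem 3.1

If $m=0$, the design is uniform and $T\le R$, so all claims are immediate. Assume $m\ge1$. Then $T>R$, which gives $T>K^2h$ and hence $T>16$. Minimality of $m$ gives $2^m-1<T/R$. We will use

$$m\le h,\qquad\frac R{3T}\le\gamma_0\le\frac RT,\qquad\lambda^2\le\frac1{2T},\qquad e^{-3h}\le T^{-4}.\tag{2}$$

Level 0 alone gives $p_t(w)\ge\gamma_0/K\ge p_{\min}$, whatever the scores are.

Let the rows be independent with means $\mu_t$. Let $\mathcal F_{t-1}$ contain the rows before $t$ and everything generated through step 2 of round $t$. Define

$$\eta_j=\frac{\lambda\gamma_j}K=\frac{\gamma_j}R,\qquad g_t^j(v)=\langle\pi^j_{t,v},\mu_t\rangle\in[0,1].$$

Steps 3 and 4 of the design give

$$E\{x_t^j(v)\mid\mathcal F_{t-1}\}=\eta_jg_t^j(v),\qquad E\{x_t^j(v)^2\mid\mathcal F_{t-1}\}\le\lambda^2\gamma_j/K.\tag{3}$$

**Lemma A.1 (No feedback).** For $j<m$, write $Z_t^j=\sum_{s<t}x_s^j+N_t^j$. For each $t$, the vector $N_t^j$ has law $N(0,hI_K)$ and is independent of $(x_s^j,g_s^j)_{s\le T}$.

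*Proof.* Realize the draw of $W_t$ from $\pi^{J_t}_{t,A_t}$ with an independent uniform variable. Let $\mathcal H_j$ be generated by the table, all these uniform variables, all $(J_t,A_t)$, and the normal variables of levels below $j$.

The vector $x_t^j$ vanishes unless $J_t=j$. It is therefore $\mathcal H_j$-measurable whenever $\pi_t^j$ is. Also, $\pi_t^{j+1}$ is a function of $\pi_t^j$, $(x_s^j)_{s<t}$ and the normal variables of level $j$. By induction on $j$, all of $\pi_t^j$, $x_t^j$ and $g_t^j$ are $\mathcal H_j$-measurable.

The vector $N_t^j$ uses only normal variables of level $j$. Its coordinates are independent, each with variance $|\mathcal I_t|+(h-|\mathcal I_t|)=h$. ∎

**Step 1: Non-adaptivity.** Define a second process $P^\circ$ by changing only the stored totals, to

$$U_I^j(v)=\eta_j\sum_{s\in I}g_s^j(v)+\xi_I^j(v).$$

Here $g_s^j$ is the same function of $\mu_s$, the earlier totals and the padding variables $\xi_s$ as before. Under $P^\circ$, all totals and virtual arms are functions of $\mu_{1:T}$ and the normal variables alone. They are thus independent of the table. Given them and the table, the assignments are independent with laws $p_t$. The same holds given only $p_{1:T}$ and the table. So $P^\circ$ has the form required in (b).

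List the variables of round $t$ in this order: the padding variables, the row $y_t$, the triple $(J_t,A_t,W_t)$, and the totals for intervals ending at $t$. The two processes have the same conditional laws, except for the totals. These are conditionally normal with variance one under both, and only their means differ. By the chain rule for relative entropy, with expectations under the actual process $P$,

$$\mathrm{KL}(P\,\|\,P^\circ)=\frac12\sum_{j<m}\sum_v\sum_IE\Big[\Big(\sum_{s\in I}\{x_s^j(v)-\eta_jg_s^j(v)\}\Big)^2\Big].$$

By (3), the inner summands are martingale differences with variance at most $\lambda^2\gamma_j/K$. Each round lies in at most $h$ intervals, so

$$\mathrm{KL}(P\,\|\,P^\circ)\le hT\lambda^2/2=\rho^2/2 .$$

Pinsker's inequality gives $\mathrm{TV}(P,P^\circ)\le\rho/2$. This proves (b).

**Step 2: Comparing consecutive levels.** In Steps 2 and 3 the table is fixed. Put $G^j(i)=E\sum_tg_t^j(i)$ and $\epsilon_0=Ke^{-7h}$. We claim that for all $j<m$ and all $i,v$,

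$$G^{j+1}(i)\ge G^j(i)-\frac{\epsilon_0}{\eta_j},\qquad G^{j+1}(i)\ge G^j(v)-\frac{8h+2}{\eta_j}.\tag{4}$$

Fix $j$ and $i$. Let $N\sim N(0,hI_K)$ be independent of everything else. Let $q_t^*$ be the vector $q_t^j(i,\cdot)$ computed with $N$ in place of $N_t^j$. Applying Lemma A.1 separately for each $t$ gives

$$G^{j+1}(i)=E\sum_t\langle q_t^*,g_t^j\rangle .$$

For $v\ne i$, let $d_t(v)=x_t^j(v)-x_t^j(i)$, and define

$$\Phi_t=\log\Big[1+\sum_{v\ne i}\exp\Big\{N(v)-N(i)+\sum_{s\le t}d_s(v)-8h-\frac tT\Big\}\Big].$$

Then

$$e^{\Phi_t-\Phi_{t-1}}=q_t^*(i)+\sum_{v\ne i}q_t^*(v)\,e^{d_t(v)-1/T}.$$

Since $|d_t(v)|\le\lambda\le1/2$, we have $e^{d_t(v)}\le1+d_t(v)+1/(2T)$ by (2). The conditional mean of $d_t(v)$ is $\beta=\eta_j\{g_t^j(v)-g_t^j(i)\}\ge-1/2$. Hence

$$E\{e^{d_t(v)-1/T}\mid\mathcal F_{t-1},N\}\le e^{-1/T}\Big(1+\beta+\frac1{2T}\Big)\le1+\beta .$$

Using $\log z\le z-1$ and summing over $t$, we obtain

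$$E\Phi_T-E\Phi_0\le\eta_j\{G^{j+1}(i)-G^j(i)\}.\tag{5}$$

Because $Ee^{N(v)-N(i)}=e^h$, we have $E\Phi_0\le\epsilon_0\le1$. The first part of (4) follows from $\Phi_T\ge0$, and it implies the second part for $v=i$. For $v\ne i$, keep only the $v$th term inside the logarithm to get

$$E\Phi_T\ge\eta_j\{G^j(v)-G^j(i)\}-8h-1 .$$

Together with (5), this gives the second part of (4).

**Step 3: Regret.** Let $w^*$ be a best arm, with total reward $G^*=G^0(w^*)$. The first part of (4) and $\eta_j=2^j\eta_0$ give, for every $j$,

$$G^j(w^*)\ge G^*-2\epsilon_0/\eta_0\ge G^*-6T\epsilon_0\ge G^*-1 .$$

The second part, with $v=w^*$, then gives $G^{j+1}(i)\ge G^*-1-(8h+2)/\eta_j$ for every $i$. The agent's expected reward is $\sum_j\sum_i(\gamma_j/K)G^j(i)$, and $\gamma_{j+1}/\eta_j=2R$. Therefore

$$\mathrm{Reg}_T(y)\le\gamma_0T+1+2m(8h+2)R\le(16h^2+4h+2)R\le19h^2R .$$

This proves (a).

**Step 4: Allocation.** We return to independent rows. For $j<m$ and $v\ne w$, consider

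$$Z_t^j(v)-Z_t^j(w)-\eta_j\sum_{s<t}\{g_s^j(v)-g_s^j(w)\}.\tag{6}$$

By Lemma A.1, this is the sum of a martingale term and an independent $N(0,2h)$ variable. Each martingale increment lies conditionally in an interval of length $2\lambda$. By Hoeffding's lemma, (6) is sub-Gaussian with variance proxy $2h+\lambda^2T\le2h+1/2$. It exceeds $4h$ with probability at most

$$\exp\{-16h^2/(4h+1)\}\le e^{-3h}\le T^{-4}.$$

There are at most $TmK^2\le T^2$ choices of $(t,j,v,w)$. So, with probability at least $1-1/T$, all the quantities (6) are at most $4h$. We work on this event.

Put $\epsilon_1=Ke^{1-3h}$, so that $m\epsilon_1\le T^{-2}$. Call $w$ *intact at level $j$* if $\pi^j_{t,w}$ gives mass at least $1-j\epsilon_1$ to arm $w$ for every $t$. In that case $|g_t^j(w)-\mu_t(w)|\le T^{-2}$. Every arm is intact at level 0.

Suppose that $w$ is intact at level $j<m$ and that

$$\eta_j\sum_{s<t}\{g_s^j(v)-g_s^j(w)\}\le h+1\quad\text{for all }t,v.\tag{7}$$

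Then $Z_t^j(v)-Z_t^j(w)\le5h+1$, so $1-q_t^j(w,w)\le\epsilon_1$. Hence $w$ is intact at level $j+1$. Condition (7) holds in either of two cases:

- Arm $w$ is intact at level $j$ and $\eta_jD_1(w)\le h$. Here we use $g_s^j(v)\le\max_{v'}\mu_s(v')$.
- All arms are intact at level $j$ and $\eta_jD_2\le h$. In this case (7) holds for every arm.

Let $j^*$ be the first $j<m$ with $\eta_jD(w)>h$, or $j^*=m$ if there is none. By induction, $w$ is intact at all levels up to $j^*$. Thus

$$p_t(w)\ge\frac{1-T^{-2}}K\sum_{j\le j^*}\gamma_j .$$

The sum equals one if $j^*=m$. Otherwise it is at least $\gamma_{j^*}>hR/D(w)$. This proves (c). ∎

## Appendix B: Proofs of Theorems 4.2 and 4.3

### B.1 Proof of Theorem 4.2

By Corollary 4.1, it suffices to work under $\Pr_p$ for a fixed array with entries at least $p_{\min}$. The $H_t$ are then independent, with $|H_t|\le b:=1/p_{\min}$. Put

$$M=\sum_t(H_t-EH_t),\qquad V=\mathrm{Var}(M),\qquad\hat S=\sum_tH_t^2,\qquad S=E\hat S .$$

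Then $V\le S$ and $S\ge aT$. Let $u=\{(3\rho+K/\sqrt T)/\sqrt a\}^{2/3}$, so that $b^2\le u^3S$. We may assume $u\le1/2$, since otherwise the claim is trivial for $C_\alpha\ge2$. Write $z=z_{1-\alpha/2}$.

Since $\mathrm{Var}(\hat S)\le b^2S\le u^3S^2$, Chebyshev's inequality gives $\Pr_p(|\hat S/S-1|>u)\le u$. The probability of non-coverage is thus at most

$$u+{\Pr}_p\big\{|M|>z\sqrt{(1-u)S}\big\}.$$

If $V\le uS$, the last probability is at most $2u/z^2$ by Chebyshev's inequality.

Suppose instead that $V>uS$. The Berry–Esseen theorem for independent summands bounds the Kolmogorov distance between $M/\sqrt V$ and $N(0,1)$ by

$$V^{-3/2}\sum_tE|H_t-EH_t|^3\le2b/\sqrt V\le2u .$$

As $V\le S$, the last probability is at most $\Pr\{|N(0,1)|>z\sqrt{1-u}\}+4u=\alpha+O(u)$.

Finally, if the two arms have identical potential rewards, then $EH_t=0$ and $V=S$. The same bounds show that non-coverage has probability at least $\Pr\{|N(0,1)|>z\sqrt{1+u}\}-5u=\alpha-O(u)$. ∎

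### B.2 Proof of Theorem 4.3

On a fixed table, the copies of the design are independent. A product of non-adaptive laws is non-adaptive, and total variation is subadditive over products. The distance is therefore at most $\sum_k\rho_k=\rho$. The claim about confidence sequences follows by conditioning on the probabilities under the non-adaptive law.

The regret up to time $t$ is at most the sum of the regrets of the copies that have started, and these have $2^k\le t+1$. For an unfinished copy, apply Theorem 3.1(a) to the table whose later rows are zero. Copy $k$ contributes at most $19K2^{k/2}(k+1)^{9/2}/\rho$. Summing over $k$ gives the result. ∎

## Appendix C: Proof of Theorem 5.2

We construct a non-negative statistic that has mean one, and light tails, under every non-adaptive law. We then show that low regret forces its mean well below one under the actual design.

**Step 1: A random instance.** Choose $n=\lfloor K/2\rfloor\ge K/3$ *test arms*, and call the others *anchors*. Set

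$$\ell=\log(1/\rho),\qquad\epsilon=\frac{40\rho}n,\qquad\theta=\min\Big\{\frac14,\ \frac1{16\epsilon\sqrt{T\ell}}\Big\},\qquad\delta=\epsilon\theta .$$

Then $\ell>1$, $\epsilon n\le1/5$ and $\delta\le1/(16\sqrt{T\ell})$.

Anchors have mean $1/2$. Test arm $w$ has mean $\mu_w=1/2-\theta u_w$, where the $u_w$ are independent and uniform on $[0,1]$. Given $u$, the entries of the table are independent Bernoulli variables. The average of $\mathrm{Reg}_T(y)$ over this random table is at least

$$\bar R:=E\sum_t\sum_{w\text{ test}}p_t(w)\,\theta u_w .$$

It suffices to show that $\bar R>T\theta/600$. Suppose that this fails.

For a test arm $w$, let $a_w$ indicate that $w$ and all anchors have probability at least $1/(2K)$ in every round. The vector $a$ is a function of $p_{1:T}$. If some $a_w=1$, the test arms together have probability at most $3/4$ in every round.

We need two facts about $a$. First, $\bar R\ge\frac{T\theta}{2K}E\sum_wa_wu_w$ and $a_w\le\mathbf 1\{u_w<1/10\}+10a_wu_w$. Hence

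$$E\sum_wa_w\le\frac n{10}+\frac{20K\bar R}{T\theta}\le\frac n5 .\tag{8}$$

Second,

$$\Pr(a_w=1\mid u)\ge0.8\quad\text{whenever }u_w<\epsilon .\tag{9}$$

Indeed, if $u_w$ is replaced by zero, then $w$ and all anchors are optimal, and the probability is at least $0.9$ by Definition 5.1. The relative entropy between the two laws of the table is at most $4T\delta^2$. By Pinsker's inequality, their total variation distance is at most $\sqrt{2T}\,\delta<0.1$.

**Step 2: The statistic.** For test arms, put

$$u_w'=u_w+a_w\epsilon(1-u_w),\qquad\mu_w'=1/2-\theta u_w' .$$

Let $f_\mu$ denote the Bernoulli mass function, and define

$$r_{t,w}=\frac{f_{\mu_w'}(y_t(w))}{f_{\mu_w}(y_t(w))}-1 .$$

Set $r_{t,w}=0$ for anchors. We have $|r_{t,w}|\le4\delta$, and $r_{t,w}=0$ when $a_w=0$. Define

$$d_t=\sum_{w:\,a_w=1}r_{t,w}\,\frac{\mathbf 1\{W_t=w\}-p_t(w)}{1-p_t(w)},\qquad L=\prod_{t=1}^T(1+d_t).$$

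The term with $w=W_t$ has coefficient one. The other coefficients have absolute sum at most $4\cdot\frac34=3$. So $|d_t|\le16\delta\le1$ and $L\ge0$.

**Step 3: Non-adaptivity gives $EL\ge1-9\rho$.** Let $P^\circ$ draw $(u,y)$ as above and then draw the log from $P_y^\circ$. This law is within total variation $\rho$ of the actual one.

Under $P^\circ$, given $(u,y,p_{1:T})$, the $d_t$ are independent with mean zero. Thus $E^\circ L=1$. By $1+d\le e^d$ and Hoeffding's lemma,

$$E^\circ L^\ell\le\exp\{\ell^2(16\delta)^2T/2\}\le e^{\ell/2}.$$

With $b=e^{3/2}$, it follows that $E^\circ(L-b)_+\le b^{1-\ell}e^{\ell/2}=b\rho$. Since $\min(L,b)$ takes values in $[0,b]$,

$$EL\ge E\min(L,b)\ge E^\circ\min(L,b)-b\rho\ge1-2b\rho\ge1-9\rho .\tag{10}$$

**Step 4: Low regret gives $EL\le1-12\rho$.** Under the actual design, condition on $u$ and on the observed data $(p_{1:T},W_{1:T},Y_{1:T})$. The design never sees the other entries of the table, so they remain independent with their original Bernoulli laws. Each $r_{t,w}$ with $w\ne W_t$ then has conditional mean zero, and the factors of $L$ are conditionally independent. The conditional mean of $L$ is therefore

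$$\prod_t(1+r_{t,W_t}).$$

For a fixed $\mathbf a\in\{0,1\}^n$, on the event $\{a=\mathbf a\}$ this product is the likelihood ratio of the observed data under $u'(u,\mathbf a)$ against $u$. Consequently,

$$EL=\sum_{\mathbf a}\int_{[0,1]^n}{\Pr}_{u'(u,\mathbf a)}(a=\mathbf a)\,du=E\prod_{w:\,a_w=1}\frac{\mathbf 1\{u_w\ge\epsilon\}}{1-\epsilon}.\tag{11}$$

The second equality is the change of variables $u\mapsto u'(u,\mathbf a)$, made separately for each $\mathbf a$.

Let $\mathcal B$ be the event that some test arm has both $a_w=1$ and $u_w<\epsilon$. Since $\epsilon n\le1/5$, the product in (11) is at most

$$(1-\epsilon)^{-\sum_wa_w}-\mathbf 1_{\mathcal B}\ \le\ 1+2\epsilon\sum_wa_w-\mathbf 1_{\mathcal B}.$$

By (9) and Bonferroni's inequality,

$$\Pr(\mathcal B)\ge0.8\,\epsilon n-(\epsilon n)^2/2\ge0.7\,\epsilon n .$$

Combining this with (8) gives

$$EL\le1+0.4\,\epsilon n-0.7\,\epsilon n=1-12\rho,$$

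which contradicts (10). Hence

$$\bar R>\frac{T\theta}{600}=\frac1{600}\min\Big\{\frac T4,\ \frac{n\sqrt T}{640\,\rho\sqrt\ell}\Big\},$$

and $n\ge K/3$ completes the proof. ∎
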